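# Sharp functional a posteriori estimates for the state in box-constrained Poisson control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed optimal control of the Poisson equation on $(0,1)^d$ with box constraints and a small cost parameter $\lambda$. We determine the best constant with which the state residual enters a bound for the energy error of the state, uniformly over all data and all conforming approximations. Its exact order is $\lambda^{-1/6}$ for $d=1$, $\lambda^{-1/4}|\log\lambda|^{-1/8}$ for $d=2$, and $\lambda^{-1/4}$ for $d=3$. Without constraints it is bounded. Consequently, the largest weight with which Wolfmayr's functional majorants control the squared energy error has order $\lambda^{1/3}$, $\lambda^{1/2}|\log\lambda|^{1/4}$ and $\lambda^{1/2}$, respectively, in place of the original order $\lambda$. The lower bounds already hold for constant control bounds.

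## 1. Introduction

Functional a posteriori estimates bound the error of an arbitrary conforming approximation, whether or not it solves a discrete problem, see Repin [14]. For elliptic optimal control, Gaevskaya, Hoppe and Repin [6] constructed majorants of the cost functional. Wolfmayr [17] added minorants and showed that the difference of the two bounds controls the error in the control and the state. Related results are available for energy-norm tracking [11] and for time-periodic problems [18].

The error majorant of [17] overestimates the $L^2$ error. For this reason, [17] introduces a second error measure, which contains the squared energy error of the state with a weight proportional to the cost parameter $\lambda$. We ask how large this weight can be. The answer depends on how strongly the optimality system can amplify a residual of the state equation.

Without control constraints, the optimality system is stable uniformly in $\lambda$ in suitably scaled norms, see [15] and [7, Remark 2.5]. With constraints, the closest result we know is due to Gaspoz, Kreuzer, Veeser and Wollner [8, Theorem 3.1], who improve on [10]. They bound an error measure that also includes the adjoint state and the control by $O(\lambda^{-1/2})$ times a scaled residual. They also show that mesh refinement counteracts this growth for Galerkin solutions.

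In this work, we find the exact order of the amplification for the energy error of the state. We treat the Laplacian on $(0,1)^d$ as $\lambda\to0$, and take the worst case over all data and all conforming approximations.

| | amplification of the state residual | largest weight in the majorants of [17] |
|---|---|---|
| no constraints | $1$ | $1$ |
| box constraints, $d=1$ | $\lambda^{-1/6}$ | $\lambda^{1/3}$ |
| box constraints, $d=2$ | $\lambda^{-1/4}\lvert\log\lambda\rvert^{-1/8}$ | $\lambda^{1/2}\lvert\log\lambda\rvert^{1/4}$ |
| box constraints, $d=3$ | $\lambda^{-1/4}$ | $\lambda^{1/2}$ |

The proofs reduce the question to a hinged plate on an arbitrary elastic foundation of stiffness at most $1/\lambda$. Our examples use inactive sets of critical size, an idea familiar from Cioranescu and Murat [5]. The planar example resembles the effect of oscillating boundaries on hinged plates [2]. The upper bound for $d=1$ adapts the diagonal dominance argument for projections onto linear splines [4]. The hardest part is the upper bound for $d=2$. It rests on an almost monotonicity property across scales (Lemma 7), and uses Miranda's subharmonic function [12], Ancona's Hardy inequality [1] and an inequality of Mironescu [13].

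Section 2 recalls the problem and the majorants, and Section 3 gives the reduction. The examples are constructed in Section 4. Sections 5 and 6 contain the upper bounds in one and two dimensions. The resulting a posteriori estimates are stated in Section 7. Section 8 treats the unconstrained case, and Section 9 concludes.

## 2. The Elliptic Optimal Control Problem

Let $\Omega=(0,1)^d$ with $d\in\{1,2,3\}$, let $V=H^1_0(\Omega)$, and let $A=-\Delta:V\to V'$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, $\|r\|_{-1}=\|\nabla A^{-1}r\|$ for the norm of $V'$, and $C_F=1/(\pi\sqrt d)$ for the Friedrichs constant. The letters $c,C$ denote positive constants that depend at most on $d$, and $\asymp$ denotes two-sided bounds with such constants. Throughout, $0<\lambda\le\lambda_0$ with a sufficiently small absolute constant $\lambda_0$.

The data are $f,y_d,u_d,u_a,u_b\in L^2(\Omega)$ with $u_a\le u_b$. We minimize
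$$
\tfrac12\|y(v)-y_d\|^2+\tfrac\lambda2\|v-u_d\|^2,\qquad y(v)=A^{-1}(f+v),
$$
over all $v$ with $u_a\le v\le u_b$. The optimal control $u$, its state $y=y(u)$ and the adjoint state $p\in V$ are characterized by
$$
Ay=f+u,\qquad Ap=y-y_d,\qquad u=\mathbb P(u_d-p/\lambda), \tag{1}
$$
where $\mathbb P$ is the pointwise projection onto $[u_a,u_b]$, see [16]. For approximations $\eta,\zeta\in V$ of $y,p$, we set
$$
v_\zeta=\mathbb P(u_d-\zeta/\lambda),\qquad r_\eta=f+v_\zeta-A\eta,\qquad r_\zeta=\eta-y_d-A\zeta .
$$

**Majorants for the error.** For $\boldsymbol\tau,\boldsymbol\rho\in H(\operatorname{div},\Omega)$, the quantities
$$
\mathcal R_\eta=\|\boldsymbol\tau-\nabla\eta\|+C_F\|f+v_\zeta+\operatorname{div}\boldsymbol\tau\|,\qquad
\mathcal R_\zeta=\|\boldsymbol\rho-\nabla\zeta\|+C_F\|\eta-y_d+\operatorname{div}\boldsymbol\rho\|
$$
are upper bounds for $\|r_\eta\|_{-1}$ and $\|r_\zeta\|_{-1}$. With parameters $\alpha,\beta>0$, the majorants of [17] read
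$$
\begin{aligned}
\mathcal M^\oplus={}&\frac\alpha2\|\eta-y_d\|^2+\frac{(1+\alpha)(1+\beta)C_F^2}{2\alpha}\Big(\|\boldsymbol\tau-\nabla\eta\|^2+\frac{C_F^2}{\beta}\|f+v_\zeta+\operatorname{div}\boldsymbol\tau\|^2\Big)\\
&-\langle r_\eta,\zeta\rangle+\mathcal R_\eta\mathcal R_\zeta+\frac{C_F^2}{\lambda}\mathcal R_\zeta^2,\\
\mathcal M_1^\oplus={}&\mathcal M^\oplus+\frac{3\lambda}{2C_F^2}\mathcal R_\eta^2 .
\end{aligned}
$$
Theorem 6 of [17] states that $\mathcal M_1^\oplus$ bounds $\frac12\|y(u)-y(v_\zeta)\|^2+\frac{2\lambda}{C_F^2}\|\nabla(y(u)-y(v_\zeta))\|^2$.

**Remark 1.** We do not use this statement. The factor $2$ is too large in the underlying Theorem 5 of [17]. To see this, take no constraints, exact $\eta$ and $\boldsymbol\tau$, and a control error equal to the first eigenfunction of $A$. The order $\lambda$ of the weight is not affected.

**Lemma 1.** *We have $\mathcal M_1^\oplus\ge\mathcal M^\oplus\ge\frac{C_F^2}{2}\|r_\eta\|_{-1}^2+\frac{C_F^2}{\lambda}\|r_\zeta\|_{-1}^2$.*

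*Proof.* By Young's inequality, the first two terms of $\mathcal M^\oplus$ add up to at least $C_F\|\eta-y_d\|\mathcal R_\eta+\frac12C_F^2\mathcal R_\eta^2$. Moreover, $\langle r_\eta,\zeta\rangle\le\mathcal R_\eta\|\nabla\zeta\|\le\mathcal R_\eta(C_F\|\eta-y_d\|+\mathcal R_\zeta)$. ∎

## 3. Reduction to a Linear Problem

Let $b$ be measurable with $0\le b\le1/\lambda$, and let $r\in V'$. By the Lax–Milgram lemma in $H^2(\Omega)\cap V$, there is a unique $q$ with $q,Aq\in V$ and
$$
A^2q+bq=r. \tag{2}
$$
We put $z=-A^{-1}(bq)=Aq-A^{-1}r$, so that $\|\nabla z\|=\|bq\|_{-1}$, and define
$$
K(\lambda)=\sup\big\{\|bq\|_{-1}:\ 0\le b\le1/\lambda,\ \|r\|_{-1}=1\big\}.
$$

**Lemma 2.** *We have*
$$
\|Aq\|^2+\|z\|^2+2(bq,q)\le C_F^2\|r\|_{-1}^2 \tag{3}
$$
*and $K(\lambda)\le C_F\lambda^{-1/4}$.*

*Proof.* Since $(Aq,z)=-(bq,q)$, the left-hand side of (3) equals $\|Aq-z\|^2=\|A^{-1}r\|^2$. The second claim follows from $\|\nabla z\|^2=-(bq,z)\le\lambda^{-1/2}(bq,q)^{1/2}\|z\|$. ∎

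**Lemma 3.** *For all data and all $\eta,\zeta\in V$,*
$$
\|\nabla(y(u)-y(v_\zeta))\|\le K(\lambda)\|r_\eta\|_{-1}+\frac1{2\sqrt\lambda}\|r_\zeta\|_{-1}.
$$

*Proof.* The map $\mathbb P$ is pointwise nondecreasing and 1-Lipschitz. Hence $u-v_\zeta=-b(p-\zeta)$ with a measurable $b$ satisfying $0\le b\le1/\lambda$. Let $q$ solve (2) with this $b$ and $r=r_\eta$. Put $\hat q=p-\zeta-q$ and $\hat e=y-\eta-Aq$. By (1),
$$
A\hat e=-b\hat q,\qquad A\hat q=\hat e+r_\zeta,\qquad y(u)-y(v_\zeta)=z+\hat e .
$$
We test the first equation with $\hat q$ and the second with $\hat e$. This gives
$$
2\sqrt\lambda\,\|\nabla\hat e\|^2\le\|\hat e\|^2+\lambda\|A\hat e\|^2\le\|\hat e\|^2+(b\hat q,\hat q)=-\langle r_\zeta,\hat e\rangle\le\|r_\zeta\|_{-1}\|\nabla\hat e\|. \qquad ∎
$$

In the next three sections we show that $K(\lambda)\asymp\kappa_d(\lambda)$, where
$$
\kappa_1=\lambda^{-1/6},\qquad\kappa_2=\lambda^{-1/4}N^{-1/8},\qquad\kappa_3=\lambda^{-1/4},\qquad N=|\log\lambda| .
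$$
For $d=3$, the upper bound is already contained in Lemma 2.

## 4. Lower Bounds

In this section, the origin is moved to the center of $\Omega$. Fix $q_0\in C_c^\infty(\Omega)$ with $q_0=x_1$ on $[-\frac14,\frac14]^d$, and let $r_0=\Delta^2q_0$.

**Theorem 1.** *For each $\lambda\le\lambda_0$ there is a finite union $I\subset\Omega$ of open boxes such that the solution of (2) with $b=\lambda^{-1}1_I$ and $r=r_0$ satisfies $\|bq\|_{-1}\ge c\,\kappa_d(\lambda)$.*

*Proof.* Put $w=q-q_0$ and $X=\|bq\|_{-1}$. Then $A^2w=-bq$, and so $\|Aw\|^2=(bq,q_0-q)\le(bq_0,q_0)$. Expansion in sine series gives
$$
\|w\|_{H^2}^2\le C(bq_0,q_0),\qquad\|w\|_{H^3}\le CX. \tag{4}
$$
The trace inequality yields
$$
\|\nabla w\|^2_{L^2(\{0<x_1<H\})}\le CH\|w\|_{H^2}^2 .\tag{5}
$$
Below, $\theta>0$ is a small absolute constant, and $0\le\psi\in C_c^\infty((0,1)^d)$ is fixed with $\int\psi=1$.

*The case $d=1$.* Let $I=(0,\ell)$ with $\ell=\theta\lambda^{1/3}$. Then $(bq_0,q_0)\le\theta^3$, so (4) gives $q'\ge\frac12$ on $I$ for small $\theta$. The function $\varphi=-(\psi(\cdot/\ell))'$ satisfies $(bq,\varphi)\ge\ell/(2\lambda)$ and $\|\varphi'\|=C\ell^{-3/2}$. Hence $X\ge c\ell^{5/2}/\lambda\ge c\lambda^{-1/6}$.

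*The case $d=3$.* Let $n=\lceil\theta^{-1}\lambda^{-1/8}\rceil$, $H=1/(4n)$ and $\ell=H^2$. Divide $(0,H)\times(0,\frac14)^2$ into $n^2$ cubes $Q_j$ of side $H$. In each $Q_j$, choose a cube $I_j$ of side $\ell$ with a face in $\{x_1=0\}$, and let $I=\bigcup I_j$. Then $(bq_0,q_0)\le n^2\ell^5/\lambda\le\theta^8$.

Hölder's inequality and the Sobolev–Poincaré inequality in $L^6(Q_j)$ give
$$
\ell^{-3}\|\nabla w\|^2_{L^2(I_j)}\le CH^{-3}\|\nabla w\|^2_{L^2(Q_j)}+C\ell^{-1}\|D^2w\|_{L^2(Q_j)}^2 .
$$
By (4) and (5), the average over $j$ of the right-hand side is at most $C\theta^8$. Let $\psi_j$ be $\psi$ transplanted to $I_j$, and let $\varphi=-\partial_1\sum_j\psi_j$. For small $\theta$,
$$
(bq,\varphi)=\lambda^{-1}\sum_j(1+\partial_1w,\psi_j)\ge\frac{n^2\ell^3}{2\lambda},\qquad\|\nabla\varphi\|=Cn\ell^{-1/2}.
$$
Hence $X\ge c\ell^3/\lambda\ge c\lambda^{-1/4}$.

*The case $d=2$.* Let
$$
n=\lceil N\rceil,\qquad H=\frac1{4n},\qquad\ell=\lambda^{1/4}N^{1/8},\qquad s=\theta\ell N^{-1/2}.
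$$
For $0\le j<n$, the square $Q_j=(0,H)\times(jH,(j+1)H)$ contains the four thin rectangles
$$
J_{jk}=(0,s)\times\big(jH+2k\ell,\ jH+(2k+1)\ell\big),\qquad k=0,1,2,3 .
$$
We shift the first one sideways. Put $I_{j0}=J_{j0}+(s,0)$, put $I_{jk}=J_{jk}$ for $k\ge1$, and let $I=\bigcup I_{jk}$. Then $(bq_0,q_0)\le Cns^3\ell/\lambda\le C\theta^3$.

Let $a_{jk}$ be the mean of $q$ on $I_{jk}$. Choose $\varphi_{jk}\in V$ with disjoint supports, with $\varphi_{jk}=1$ on $I_{jk}$ and $\|\nabla\varphi_{jk}\|\le C$. Then $(bq,\varphi_{jk})=\theta\ell^{-2}a_{jk}$. Testing $bq$ with $\sum a_{jk}\varphi_{jk}$ gives
$$
\sum_{j,k}a_{jk}^2\le C\theta^{-2}\ell^4X^2. \tag{6}
$$

We must show that $\ell X\ge c$, so we may assume $\ell X\le1$. We use the Brezis–Gallouet inequality [3] in the form
$$
\|\nabla w\|^2_{L^\infty(Q_j)}\le C\Big(H^{-2}\|\nabla w\|^2_{L^2(Q_j)}+\log(H/\ell)\|D^2w\|^2_{L^2(Q_j)}+\ell^2\|D^3w\|_{L^2(Q_j)}^2\Big).
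$$
It follows by extension and by splitting the Fourier integral at the frequencies $1/H$ and $1/\ell$. By (4) and (5), the average over $j$ of the right-hand side is at most $C(\theta^3+1/n)$. For small $\theta$ and $\lambda_0$, we therefore have $\partial_1q\ge\frac12$ on at least half of the squares $Q_j$.

On such a square, the mean $a_j'$ of $q$ on $J_{j0}$ satisfies $a_{j0}-a_j'\ge s/2$. Third differences annihilate quadratic polynomials. The Bramble–Hilbert lemma on a square of side $7\ell$ therefore gives
$$
|a_j'-3a_{j1}+3a_{j2}-a_{j3}|\le C\ell^2\|D^3w\|_{L^2(Q_j)} .
$$
Thus $s^2\le C\sum_ka_{jk}^2+C\ell^4\|D^3w\|^2_{L^2(Q_j)}$. Summing over these squares and using (4) and (6), we obtain $\theta^2\ell^2\le ns^2\le C\theta^{-2}\ell^4X^2$. Hence $X\ge c/\ell$. ∎

## 5. The Upper Bound in One Dimension

**Theorem 2.** *For $d=1$, we have $K(\lambda)\le C\lambda^{-1/6}$.*

*Proof.* Let $g=A^{-1}r$ with $\|g'\|=1$, and let $e=-q''=g+z$. Then $z''=bq$. The function $bq\in L^2$ depends continuously on $r\in V'$, and on $b$ under bounded almost everywhere convergence. We may therefore assume that $g$ is a polynomial and $b$ is a step function.

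Then $q$ is piecewise analytic. There are zeros $0=x_0<\dots<x_n=1$ of $q$ such that $q$ is alternately nonnegative and nonpositive on the intervals $J_i=[x_{i-1},x_i]$. Put $e_i=e(x_i)$ and $\omega_i=\int_{J_i}|g'|$. We have $e_0=e_n=0$ and $\sum\omega_i\le1$.

Suppose that $q\le0$ on $J_i$. Then $z$ is concave there. On every subinterval of $J_i$, the function $e$ is thus bounded below by its linear interpolant minus $\omega_i$. If $x\in[x_{i-1},x_i)$ and $q'(x)\le0$, Taylor's formula gives
$$
\int_x^{x_i}(x_i-t)e(t)\,dt=q(x)+q'(x)(x_i-x)\le0 .
$$
This and its mirror image yield
$$
\begin{aligned}
2e(x)+e_i&\le3\omega_i&&\text{if }x\in[x_{i-1},x_i),\ q'(x)\le0,\\
2e(x)+e_{i-1}&\le3\omega_i&&\text{if }x\in(x_{i-1},x_i],\ q'(x)\ge0 .
\end{aligned}\tag{7}
$$
Every point of $J_i$, including both endpoints, falls under one of these cases. If $q\ge0$ on $J_i$, the same holds for $-q$ and $-e$.

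Each interior node belongs to one interval of each kind, so
$$
2|e_i|\le\max\{|e_{i-1}|,|e_{i+1}|\}+3(\omega_i+\omega_{i+1}).
$$
Iteration gives $|e_i|\le C\sum_{k\ge0}2^{-k}\sum_{|j-i|\le k+1}\omega_j$, and hence $\sum|e_i|\le C$. By (7) and the bound through the interpolant, $\max_{J_i}|e|\le C(|e_{i-1}|+|e_i|+\omega_i)$. The variation of a convex or concave function is at most twice its oscillation. Consequently,
$$
\|z\|_{L^\infty}\le\|z'\|_{L^1}\le C .
$$

Since $z'$ is monotone on each $J_i$, the maximum of $|z'|$ is attained at a node $x_i$. By (3), $|q'|\le C$, and therefore $|z''(x)|\le C|x-x_i|/\lambda$. Taylor's formula at $x_i$ with a step of length $\lambda^{1/3}$ gives $\lambda^{1/3}|z'(x_i)|\le2\|z\|_{L^\infty}+C$. We conclude that $\|z'\|^2\le\|z'\|_{L^1}\|z'\|_{L^\infty}\le C\lambda^{-1/3}$. ∎

## 6. The Upper Bound in Two Dimensions

Let $d=2$ and $\|r\|_{-1}=1$. By density, we may take $r$ to be a finite sine series. We extend $q$ and $A^{-1}r$ by odd reflections and $b$ by even reflections, and denote a period cell by $\mathbb T$. With $\boldsymbol R=-\nabla A^{-1}r$, we have
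$$
\Delta^2q+bq=\operatorname{div}\boldsymbol R\qquad\text{in }\mathbb R^2. \tag{8}
$$
In particular, $q\in W^{4,k}_{\rm loc}$ for every finite $k$, and so $q\in C^3$. Let $d\mu=(|D^2q|^2+bq^2)\,dx$. By (3), $\mu(\mathbb T)+\|\boldsymbol R\|_{L^2(\mathbb T)}^2\le C$.

For an open disc $B$ of radius $s$, we define
$$
T(B)=\mu(B)+s^2\int_B|\boldsymbol R|^2,\qquad G(B)=\frac1s\sup_B|q|,\qquad\gamma(B)=\frac{T(B)}{T(B)+G(B)^2},
$$
with $0/0=0$. The concentric disc of radius $ks$ is denoted by $kB$. Let $L_B$ be the affine function for which $q-L_B$ and its gradient have mean zero on $B$. The Poincaré and Sobolev inequalities give
$$
\sup_B|q-L_B|+\|\nabla(q-L_B)\|_{L^2(B)}\le Cs\,T(B)^{1/2}. \tag{9}
$$
So $q$ is nearly affine on $B$ when $\gamma(B)$ is small.

Replacing $q,b,\boldsymbol R$ by $s^{-1}q(x_0+s\,\cdot)$, $s^4b(x_0+s\,\cdot)$, $s^2\boldsymbol R(x_0+s\,\cdot)$ preserves (8). It also preserves the values of $\mu,T,G,\gamma$ on corresponding discs. In addition, we may multiply $q$ and $\boldsymbol R$ by a common constant.

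Lemma 4 bounds $bq$ locally in terms of $\gamma$. Lemma 5 implies that the $\mu$-average of $\gamma$ is $O(1/N)$ at some scale. Lemma 7 carries this information down to the scale $1/\kappa_2$.

**Lemma 4.** *Let $B$ have radius $\ell$, and suppose that $\Lambda=\ell^4/\lambda\ge1$. For $\varphi\in H^1_0(\frac12B)$,*
$$
\ell^2\Big|\int bq\varphi\Big|^2\le C\big(T(B)+\Lambda^{2/3}\gamma(B)^{1/3}\mu(B)\big)\|\nabla\varphi\|^2 .
$$

*Proof.* We may assume $T(B)>0$. Rescale to the unit disc, so that $b\le\Lambda$. Normalize $\|\nabla\varphi\|=1$ and $T(B)+G(B)^2=1$. Then $T(B)=\gamma:=\gamma(B)$.

Let $\tilde\varphi$ be a mollification of $\varphi$ at scale $\frac14\Lambda^{-1/4}$. Testing (8) with $\tilde\varphi$ gives
$$
\Big|\int bq\varphi\Big|\le(\Lambda\mu(B))^{1/2}\|\varphi-\tilde\varphi\|+C\mu(B)^{1/2}\|\Delta\tilde\varphi\|+T(B)^{1/2}\le C\Lambda^{1/4}\mu(B)^{1/2}+T(B)^{1/2}.
$$
This proves the lemma if $\gamma\ge c_0\Lambda^{-1/2}$, where $c_0$ is a small absolute constant.

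Now let $\gamma<c_0\Lambda^{-1/2}$. We claim that
$$
\int_{\frac12B\cap\{|q|\le\sigma\}}(1+\varphi^4)\le C\sigma\qquad\text{for all }\sigma\ge\gamma. \tag{10}
$$
If $|\nabla L_B|\le\frac14$, then $|q|\ge\frac14$ on $B$ by (9), and (10) is clear.

Otherwise, rotate so that $\nabla L_B$ points along the positive $x_1$-axis, and consider the horizontal sections of $[-\frac12,\frac12]^2$. By (9), the one-dimensional Sobolev inequality and Chebyshev's inequality, we have $\partial_1q\ge\frac18$ on the whole section, except for a set of heights of measure at most $C\gamma$. On each nonexceptional section, $\{|q|\le\sigma\}$ has length at most $16\sigma$. Both $\int\sup_{x_1}\varphi^4\,dx_2$ and $\sup_{x_2}\int\varphi^4\,dx_1$ are at most $4\int|\varphi|^3|\nabla\varphi|\le C$. This proves (10).

Let $t=(\gamma/\Lambda)^{1/3}$, so that $t\ge\gamma$. By (10), $\int_{\{|q|\le t\}}b\varphi^2\le C\Lambda t$. On $S_k=\frac12B\cap\{2^kt<|q|\le2^{k+1}t\}$, $k\ge0$, we have
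$$
\int_{S_k}b\le\frac{\gamma}{4^kt^2}=4^{-k}\Lambda t,\qquad\int_{S_k}b\varphi^4\le C2^k\Lambda t .
$$
The Cauchy–Schwarz inequality and summation over $k$ give $\int b\varphi^2\le C\Lambda t=C\Lambda^{2/3}\gamma^{1/3}$. Finally, $|\int bq\varphi|^2\le\mu(B)\int b\varphi^2$. ∎

**Lemma 5.** *With $B=B(x,s)$, we have $\displaystyle\int_0^1\int_{\mathbb T}T(B)\gamma(B)\,dx\,\frac{ds}{s^3}\le C$.*

*Proof.* Rescale $B$ to the unit disc. Fix a cutoff function $\psi\in C_c^\infty(2B)$ with $\psi=1$ on $B$. Put $k_0=\Delta(\psi^4)$, $k_j=\Delta(x_j\psi^4)$, $w=q-L_{2B}$, $G=G(B)$, and
$$
\omega=\|\nabla w\|_{L^2(2B)},\qquad\sigma=\|\boldsymbol R\|_{L^2(2B)}+\sum_{j=0}^2\Big|\int k_j\Delta q\Big| .
$$
Then $\|w\|_{L^2(2B)}\le C\omega$, and the coefficients of $L_{2B}$ are bounded by $C(G+\omega)$. Moreover,
$$
\int\Delta q\,\Delta(\psi^4w)=\int D^2w:D^2(\psi^4w)\ge\frac12\int\psi^4|D^2q|^2-C\omega^2 .
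$$
Testing (8) with $\psi^4q=\psi^4w+\psi^4L_{2B}$ therefore gives $T(B)\le C(\omega^2+\sigma^2+G\sigma)$. Distinguishing which of the three terms is largest, we get
$$
T(B)\gamma(B)\le C\sigma^2+\frac{C\omega^4}{\omega^2+G^2}. \tag{11}
$$

In the original variables, the terms of $\sigma$ are $s\|\boldsymbol R\|_{L^2(2B)}$ and $s|\int k_j(\xi)\Delta q(x+s\xi)\,d\xi|$. Each $k_j$ has mean zero, so $\int_0^\infty|\hat k_j(s\xi)|^2\,ds/s\le C$. By Parseval's identity, $\sigma^2$ contributes at most $C$ to the integral.

For a real function $\varphi$, let
$$
\Theta_\varphi(x',x'')=\frac{|\varphi(x')-\varphi(x'')|^4}{\varphi(x')^2+\varphi(x'')^2}.
$$
The mean of $|\nabla q|^2$ on $2B$ is at most $C(\omega^2+G^2)$. By the Cauchy–Schwarz inequality, the last term of (11) is at most $Cs^{-4}\sum_j\iint_{2B\times2B}\Theta_{\partial_jq}$. After integration in $x$ and $s$, it remains to show that
$$
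\int_{\mathbb T}\int_{|x'-x''|<4}\frac{\Theta_\varphi(x',x'')}{|x'-x''|^4}\,dx''\,dx'\le C\int_{\mathbb T}|\nabla\varphi|^2 \tag{12}
$$
for periodic $\varphi\in C^1$. This is a form of Mironescu's theorem [13] that $|\varphi|^{1/2}\in W^{1/2,4}$ for $\varphi\in H^1$. We include a proof.

For $k\in\mathbb Z$, let $\varphi_k=\operatorname{sgn}(\varphi)\min\{(|\varphi|-2^{k-1})_+,2^{k+1}\}$. If $\max\{|\varphi(x')|,|\varphi(x'')|\}\in(2^k,2^{k+1}]$, then $\Theta_\varphi\le C4^{-k}|\varphi_k(x')-\varphi_k(x'')|^4$. Let $M_k$ be the maximal function of $|\nabla\varphi_k|$. The standard pointwise estimate [9] gives
$$
|\varphi_k(x')-\varphi_k(x'')|\le C\min\big\{2^k,\ |x'-x''|\max\{M_k(x'),M_k(x'')\}\big\}.
$$
Since $\int_{\mathbb R^2}\min\{2^k,M|\xi|\}^4|\xi|^{-4}d\xi=C4^kM^2$, the left-hand side of (12) is at most $C\sum_k\int_{\mathbb T}M_k^2\le C\sum_k\int_{\mathbb T}|\nabla\varphi_k|^2$. The sets $\{\nabla\varphi_k\ne0\}$ have bounded overlap, and (12) follows. ∎

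The next lemma is a variant of Miranda's maximum principle [12].

**Lemma 6.** *If $q$ vanishes at the center $x$ of $B$, then $|\nabla q(x)|^2\le C(T(B)+G(B)^2)$.*

*Proof.* Rescale to the unit disc, and let $P=|\nabla q|^2-q\Delta q$. By (8),
$$
\Delta P=2|D^2q|^2-(\Delta q)^2+bq^2-q\operatorname{div}\boldsymbol R\ge-q\operatorname{div}\boldsymbol R .
$$
Let $\Gamma\ge0$ be $\frac1{2\pi}\log\frac1{|x|}$ multiplied by a cutoff function in $C_c^\infty(B)$ that equals $1$ near $0$. Green's formula gives
$$
|\nabla q(0)|^2=P(0)\le C\|P\|_{L^1(B)}+\|\boldsymbol R\|_{L^2(B)}\|\nabla(\Gamma q)\| .
$$
Since $q(0)=0$, the embeddings of $H^2$ into $C^{1/2}$ and $W^{1,4}$ yield $\|\nabla(\Gamma q)\|\le C\|q\|_{H^2(B)}$. It remains to note that $\|q\|^2_{H^2(B)}\le C(T(B)+G(B)^2)$. ∎

Let $\gamma_\ell(x)$ denote the supremum of $\gamma(B')$ over all discs $B'\ni x$ of radius $\ell$.

**Lemma 7.** *If $0<\ell\le s$ and $B=B(x_0,100s)$, then*
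$$
\int_{B(x_0,s)}\gamma_\ell^{1/3}\,d\mu\le C\,T(B)\gamma(B)^{1/3}.
$$

*Proof.* We may assume $x_0=0$, $s=1$ and $T(B)=\varepsilon^2$. Here $\varepsilon\le1$ is a small absolute constant, which is fixed at the end. The constants in Steps 1–4 do not depend on it.

Write $L_B=a_0+a\cdot x$. By (9), it suffices to bound the integral by $C(1+|a_0|+|a|)^{-2/3}$. Every disc $B'$ of radius $\ell$ that meets $B(0,1)$ satisfies $T(B')\le1$, and so
$$
\gamma(B')\le(1+G(B')^2)^{-1}. \tag{13}
$$
This settles the case of bounded $|a_0|+|a|$. It also settles the case $|a_0|\ge2|a|$, in which $G(B')\ge|a_0|/2-C$. It remains to prove the bound $C|a|^{-2/3}$ for large $|a|$.

*Step 1: harmonic replacement of the gradient off the zero set.* By (9) and Fubini's theorem, there is $t\in(5,6)$ such that $|\nabla q-a|\le C\varepsilon$ on the boundary of $U=B(0,t)$. Let $Z$ be the connected component of $\{q=0\}\cup(\mathbb R^2\setminus U)$ that contains $\mathbb R^2\setminus U$. Put $D=\mathbb R^2\setminus Z$ and $\delta=\operatorname{dist}(\cdot,Z)$. The components of $D$ are simply connected. Hence Ancona's inequality [1] applies:
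$$
\int_D|\varphi|^2\delta^{-2}\le16\int_D|\nabla\varphi|^2\qquad\text{for }\varphi\in H_0^1(D). \tag{14}
$$

Write $\nabla q=g+h$, where $h\in H^1_0(D)^2$ is extended by zero and $g$ is harmonic in $D$. Every boundary point of $D$ lies on a nondegenerate continuum in $Z$ and is therefore regular. So $g$ and $h$ are continuous. By orthogonality, $\nabla g$ and $\nabla h$ have norm at most $\varepsilon$ in $L^2(B)$.

Let $x\in D$ and $\delta=\delta(x)$. Then $B(x,15\delta)\subset B$. The mean value property gives
$$
\delta|\nabla g(x)|\le C\varepsilon. \tag{15}
$$
By (14), the mean of $h$ on $B(x,\delta/2)$ is $O(\varepsilon)$, while the mean of $g$ equals $g(x)$. With (9), this gives
$$
\sup_{|x'-x|\le15\delta}|q(x')-q(x)-g(x)\cdot(x'-x)|+\|\nabla q-g(x)\|_{L^2(B(x,15\delta))}\le C\varepsilon\delta. \tag{16}
$$

Consider the circles of radius between $\delta$ and $3\delta/2$ around a point of $Z$ nearest to $x$. Each of them meets both $Z$ and $B(x,\delta/2)$. By Fubini's theorem, $g$ oscillates by at most $C\varepsilon$ on one of them. Using (15), we find $x^*\in\partial D$ with
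$$
|x^*-x|\le3\delta,\qquad|g(x)-\nabla q(x^*)|\le C\varepsilon. \tag{17}
$$
If $|g(x)|\le|a|/2$, then $x^*\notin\partial U$, and so $q(x^*)=0$. By (16) and (15),
$$
|q|\le C\delta(1+|g|),\qquad|q||\nabla g|\le C\varepsilon(1+|g|)\qquad\text{on }D\cap\{|g|\le|a|/2\}. \tag{18}
$$

*Step 2: comparison of $g$ and $\gamma_\ell$.* We show that
$$
\gamma_\ell\le C(1+|g|)^{-2}\qquad\text{on }B(0,1). \tag{19}
$$
By (13), it suffices to prove $|g(x)|\le C(1+G(B'))$ whenever $x\in B(0,1)\cap B'$ and $B'$ has radius $\ell$.

Suppose first that $\delta=\delta(x)\le\ell$. Take $x^*$ from (17), or $x^*=x$ if $x\in Z$. Then $|x^*|<t$, so $q(x^*)=0$. By (9) on $5B'$, we have $G(B(x^*,\ell))\le C(1+G(B'))$. Lemma 6 gives the claim.

Now let $\delta>\ell$, so that $|q(x)|\le\delta G(B')$. Suppose that $|g(x)|\ge C_1(1+G(B'))$ with a large constant $C_1$. Use coordinates centered at $x$ whose first axis points along $g(x)$. By (16), $q$ has the sign of $x_1$ on $[-10\delta,10\delta]^2\cap\{|x_1|\ge\delta/2\}$. Hence a continuum $\mathcal C$ of zeros joins the bottom and the top of this square inside the strip $|x_1|<\delta/2$.

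The set $\mathcal C$ meets $B(x,\delta)$, so it is not contained in the component $Z$. It is therefore disjoint from $Z$. In particular, $\mathcal C\subset U$. This forces $\delta\le t/10$ and $B(x,5\delta)\subset U$.

By (16) and Fubini's theorem, there is a rectangle $\Pi=[-3\delta,3\delta]\times[-t_1,t_2]$ with $t_1,t_2\in(2\delta,3\delta)$ such that $\partial_1q>0$ on both horizontal sides. Thus $q$ has exactly two zeros on $\partial\Pi$, and both belong to $\mathcal C$. But $Z$ is connected, unbounded and meets $\Pi$, so it meets $\partial\Pi\subset U$ in a zero of $q$. This contradiction proves (19).

*Step 3: weighted estimates.* Choose a smooth $\chi:[0,\infty)\to[0,1]$ with support in $[2,|a|/4]$, with $\chi=1$ on $[4,|a|/8]$ and $|\sigma\chi'(\sigma)|\le C$. Define
$$
W(\xi)=\exp\Big(-\frac23\int_0^{|\xi|}\chi(\sigma)\frac{d\sigma}\sigma\Big).
$$
For $|\xi|\ge|a|/4$, this is a constant $W_\infty\asymp|a|^{-2/3}$. Moreover,
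$$
c(1+|\xi|)^{-2/3}\le W\le1,\qquad|\nabla W|=\frac{2\chi W}{3|\xi|},\qquad|D^2W|\le\frac{CW}{(1+|\xi|)^2}.
$$
From now on, $W$ and $\chi$ stand for $W(g)$ and $\chi(|g|)$, and integrals are taken over $D$. Nothing is lost, because $q$, $g$, $h$ and their derivatives vanish almost everywhere on $U\setminus D$. Put
$$
E=\int W(|\nabla g|^2+|\nabla h|^2),\qquad Y=\int W\big((\Delta q)^2+bq^2\big).
$$
In view of (19), it suffices to show that $E+Y\le CW_\infty$.

Applying (14) to $W^{1/2}h$ and using (15), we get $\int W|h|^2\delta^{-2}\le CE+C\varepsilon^2\int W|h|^2\delta^{-2}$. For small $\varepsilon$, it follows that
$$
\int W|h|^2|\nabla g|^2\le C\varepsilon^2E. \tag{20}
$$

We identify $\mathbb R^2$ with $\mathbb C$ and write $\partial=\frac12(\partial_1-i\partial_2)$, $\bar\partial=\frac12(\partial_1+i\partial_2)$. Then $g+h=2\bar\partial q$ and $\partial g+\partial h=\frac12\Delta q$, and $\partial g$ is holomorphic in $D$. For $\Phi=W$ and for $\Phi=\chi W$, we have $\Phi\bar h\in H^1_0(D)$, and so $\int\partial g\,\bar\partial(\Phi\bar h)=0$. By (20),
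$$
\int\Phi\,\partial g\,\overline{\partial h}=O(\varepsilon E). \tag{21}
$$

Next, $|\nabla g|^2=4|\partial g|^2-2\det Dg$. The values of $g$ on $\partial U$ lie near $a$, so $g$ has degree zero on $U$ at every $\xi$ with $|\xi|\le|a|/4$. The degree formula gives
$$
\int(W-W_\infty)\det Dg=\int\chi W\det Dg=0. \tag{22}
$$
By (21), $\int W(|\partial g|^2+|\partial h|^2)\le\frac14Y+C\varepsilon E$. To pass to the full gradients, we use (22) for $g$. For $h$, we use (20) and the identity $\|\nabla\varphi\|=2\|\partial\varphi\|$ with $\varphi=W^{1/2}h$. For small $\varepsilon$, this yields
$$
E\le C(Y+W_\infty). \tag{23}
$$

We also need a bound for $\nabla g$ with an explicit constant. It comes from an identity of Rellich type. Let $F=\chi W/g$. By (18), the function $qF$ has bounded gradient in $D$ and is bounded by a multiple of $\delta$. The function $(\partial g)^2$ is holomorphic and integrable. Inserting the cutoff $\min\{1,(\delta/\sigma-1)_+\}$ and letting $\sigma\to0$, we obtain $\int(\partial g)^2\,\bar\partial(qF)=0$. With (18) and (20), it follows that
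$$
\int\chi W(\partial g)^2=\int F\,(2\bar\partial q-h)(\partial g)^2=-\int(2q\,\bar\partial F+Fh)(\partial g)^2=O(\varepsilon E).
$$
Put $X=\int\chi W|\partial g|^2$. Taking real parts, we get $\int\chi W(\operatorname{Re}\partial g)^2=\frac12X+O(\varepsilon E)$. Since $\Delta q$ is real, (21) and Young's inequality give
$$
X=\frac12\int\chi W\,\Delta q\,\operatorname{Re}\partial g+O(\varepsilon E)\le\frac X2+\frac Y{16}+C\varepsilon E .
$$
By (22), we conclude that
$$
\int\chi W|\nabla g|^2=4X\le\frac12Y+C\varepsilon E. \tag{24}
$$

*Step 4: the test function.* Let $m=W-W_\infty$ in $U$ and $m=0$ elsewhere. This function has compact support in $U$. Since $g$ is harmonic in $D$, we have $\Delta m\in L^1(D)$, and (18) gives $|q\Delta m|\le C\varepsilon W|\nabla g|$ in $D$.

For $\varphi\in C_c^\infty(U)$, the product $q\varphi$ is Lipschitz and vanishes on $Z$. The cutoff used in Step 3 then shows that $\int\nabla m\cdot\nabla(q\varphi)=-\int q\varphi\,\Delta m$. Hence, in the sense of distributions,
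$$
\Delta(mq)=m\Delta q+2\nabla m\cdot\nabla q+1_D\,q\Delta m\in L^2 .
$$
So $mq\in H^2$, and we may test (8) with it:
$$
\int m\big((\Delta q)^2+bq^2\big)=-\int\Delta q\,\big(2\nabla m\cdot(g+h)+q\Delta m\big)-\int\boldsymbol R\cdot\nabla(mq).
$$

The left-hand side is at least $Y-2W_\infty$. On the right, $2|\nabla m||g|\le\frac43\chi W|\nabla g|$. The terms containing $h$ and $q\Delta m$ are $O(\varepsilon Y^{1/2}E^{1/2})$, by (20) and the bound for $q\Delta m$.

The function $\nabla(mq)$ vanishes unless $|g|\le|a|/4$. On that set, (18) gives
$$
|\nabla(mq)|\le C(1+|g|+|h|)\le\frac C{|a|}\,|g-a|\,(|g-a|+|h|).
$$
The functions $g-a$ and $h$ are bounded by $C$ in $L^4(U)$. So the term with $\boldsymbol R$ is at most $C/|a|\le CW_\infty$. Altogether, (24) and (23) give
$$
Y\le\frac43Y^{1/2}\Big(\frac Y2+C\varepsilon E\Big)^{1/2}+C\varepsilon Y^{1/2}E^{1/2}+CW_\infty\le\Big(\frac{2\sqrt2}3+C\sqrt\varepsilon\Big)Y+CW_\infty .
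$$
Since $2\sqrt2<3$, a sufficiently small $\varepsilon$ yields $Y\le CW_\infty$. By (23), also $E\le CW_\infty$. ∎

**Theorem 3.** *For $d=2$, we have $K(\lambda)\le C\lambda^{-1/4}|\log\lambda|^{-1/8}$.*

*Proof.* Let $\ell=\lambda^{1/4}N^{1/8}$, so that $\Lambda=\ell^4/\lambda=N^{1/2}$. By Lemma 5, there is $s\in(100\ell,1)$ such that the discs $B=B(x,s)$ satisfy $s^{-2}\int_{\mathbb T}T(B)\gamma(B)\,dx\le C/N$. We also have $s^{-2}\int_{\mathbb T}T(B)\,dx\le C$. We integrate Lemma 7 over the centers of these discs and apply Hölder's inequality:
$$
\int_{\mathbb T}\gamma_\ell^{1/3}\,d\mu\le Cs^{-2}\int_{\mathbb T}T(B)\gamma(B)^{1/3}\,dx\le CN^{-1/3}. \tag{25}
$$

Let $\varphi\in V$ with $\|\nabla\varphi\|=1$ be extended by odd reflections, and let $\tilde\varphi$ be its mollification at scale $\ell$. Testing (8) with $\tilde\varphi$ gives $|\int_{\mathbb T}bq\tilde\varphi|\le C/\ell$.

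Choose discs $B_j$ of radius $\ell$ with bounded overlap on the torus, and a partition of unity $\psi_j\in C_c^\infty(\frac12B_j)$ with $|\nabla\psi_j|\le C/\ell$. Then $\sum_j\|\nabla(\psi_j(\varphi-\tilde\varphi))\|^2\le C$. Lemma 4 and (25) give
$$
\ell^2\Big|\int_{\mathbb T}bq(\varphi-\tilde\varphi)\Big|^2\le C\sum_j\big(T(B_j)+N^{1/3}\gamma(B_j)^{1/3}\mu(B_j)\big)\le C+CN^{1/3}\int_{\mathbb T}\gamma_\ell^{1/3}d\mu\le C .
$$
Hence $\|bq\|_{-1}\le C/\ell$. ∎

## 7. Sharp A Posteriori Estimates for the State

**Theorem 4.** *Consider the problem of Section 2 on $\Omega=(0,1)^d$, $d\in\{1,2,3\}$, with $\lambda\le\lambda_0$.*

(i) *For all data and all $\eta,\zeta\in V$,*
$$
\|\nabla(y(u)-y(v_\zeta))\|\le C\kappa_d(\lambda)\|r_\eta\|_{-1}+\frac1{2\sqrt\lambda}\|r_\zeta\|_{-1}.
$$

(ii) *Let $u_a=-1$, $u_b=1$, $y_d=0$ and $\eta=\zeta=0$. For each $\lambda$ and all sufficiently small $t>0$, there are $f,u_d\in L^\infty(\Omega)$ such that $r_\eta=tr_0$, $r_\zeta=0$, and*
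$$
\|\nabla(y(u)-y(v_\zeta))\|\ge c\,\kappa_d(\lambda)\|r_\eta\|_{-1}.
$$

*Both statements remain true with $\eta$ in place of $y(v_\zeta)$.*

*Proof.* Part (i) follows from Lemmas 2 and 3 and Theorems 2 and 3.

For (ii), take $I$, $b$ and $q$ from Theorem 1, and let $t\|q\|_{L^\infty}\le\lambda$. Put $u_d=0$ on $I$ and $u_d=2$ elsewhere, so that $v_\zeta=1_{\Omega\setminus I}$. Put $f=tr_0-v_\zeta$. Then
$$
p=tq,\qquad y=tAq,\qquad u=v_\zeta-tbq
$$
satisfy (1). Hence $\|\nabla(y(u)-y(v_\zeta))\|=t\|bq\|_{-1}\ge c\,t\kappa_d$.

The last statement follows from $\|\nabla(y(v_\zeta)-\eta)\|=\|r_\eta\|_{-1}$ and $\kappa_d\to\infty$. ∎

Part (ii) limits every estimate that is based on the two residual norms. If a function $\Psi(\|r_\eta\|_{-1},\|r_\zeta\|_{-1})$ bounds the energy error for all data and approximations, then $\Psi(t,0)\ge c\,\kappa_d(\lambda)\,t$ for small $t$.

**Theorem 5.** *In the setting of Theorem 4, let $w_d(\lambda)$ be the largest number such that*
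$$
w_d(\lambda)\,\|\nabla(y(u)-y(v_\zeta))\|^2\le\mathcal M_1^\oplus
$$
*for all data and all $\eta,\zeta,\boldsymbol\tau,\boldsymbol\rho,\alpha,\beta$. Then*
$$
w_1\asymp\lambda^{1/3},\qquad w_2\asymp\lambda^{1/2}|\log\lambda|^{1/4},\qquad w_3\asymp\lambda^{1/2}.
$$
*The same holds with $\mathcal M^\oplus$ in place of $\mathcal M_1^\oplus$.*

*Proof.* Lemmas 1 and 3 and the Cauchy–Schwarz inequality give
$$
\|\nabla(y(u)-y(v_\zeta))\|^2\le C_F^{-2}\big(2K(\lambda)^2+\tfrac14\big)\mathcal M^\oplus. \tag{26}
$$
So $w_d\ge c\kappa_d^{-2}$. In the example of Theorem 4(ii), choose $\boldsymbol\rho=0$, $\boldsymbol\tau=\nabla A^{-1}r_\eta$ and $\alpha=\beta=1$. Then $\mathcal M^\oplus\le\mathcal M_1^\oplus\le C\|r_\eta\|_{-1}^2$, and so $w_d\le C\kappa_d^{-2}$. ∎

**Remark 2.** By [17, Theorem 4], $\mathcal M^\oplus$ also bounds $\frac12\|y(u)-y(v_\zeta)\|^2+\frac\lambda2\|u-v_\zeta\|^2$. These terms can be added in Theorem 5 at the price of a factor $2$ on the right.

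**Remark 3.** The lower bound also occurs with $f=u_d=0$, $u_a=0$ and $u_b=1$. Choose a smooth $p\in V$ with $|p|<\lambda$ that is negative in $I$ and positive in $\Omega\setminus\overline I$. Define $u$, $y$ and $y_d$ by (1), and let $\eta=y-tAq$ and $\zeta=p-tq$. Then $r_\zeta=0$. As $t\to0$, dominated convergence gives $(u-v_\zeta)/t\to-bq$ and $r_\eta/t\to r_0$. The ratio of error to residual therefore tends to $\|bq\|_{-1}/\|r_0\|_{-1}\ge c\kappa_d$.

## 8. The Unconstrained Case

For comparison, we record the counterpart without constraints, which agrees with the uniform stability known from [15, 7].

**Proposition 1.** *If every control in $L^2(\Omega)$ is admissible, then Theorem 4(i) holds with $1$ in place of $C\kappa_d(\lambda)$. For $\lambda\le\lambda_0$, the largest weight in Theorem 5 lies between $\frac49C_F^2$ and $C$.*

*Proof.* In the proof of Lemma 3, we may now take $b\equiv1/\lambda$. Then $bq=(1+\lambda A^2)^{-1}r$, so $K(\lambda)$ may be replaced by $1$ in Lemma 3 and in (26).

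For the upper bound on the weight, let $f$ be the first eigenfunction of $A$, and let $y_d=u_d=\eta=\zeta=0$. The energy error equals $\|f\|_{-1}/(1+\lambda C_F^{-4})$. The choices made in the proof of Theorem 5 give $\mathcal M_1^\oplus\le C\|f\|_{-1}^2$. ∎

The coefficient of the adjoint residual in Theorem 4(i) is asymptotically optimal as well. Let $f=u_d=\eta=\zeta=0$, and let $y_d$ be an eigenfunction of $A$ with eigenvalue $\sigma$. Then $r_\eta=0$, and the energy error equals $\sigma(1+\lambda\sigma^2)^{-1}\|r_\zeta\|_{-1}$. For eigenvalues with $\sigma\sqrt\lambda\to1$, this factor is asymptotic to $1/(2\sqrt\lambda)$. If $y_d$ is small, the example persists under the constraint $|u|\le1$.

## 9. Conclusions

For the Poisson equation on the unit cube, the weight of order $\lambda$ in the energy estimate of [17] can be raised to $\lambda^{1/3}$, $\lambda^{1/2}|\log\lambda|^{1/4}$ and $\lambda^{1/2}$ in dimensions one, two and three, and no further. The loss against the unconstrained case is caused by small inactive sets, and no other function of the two residual norms avoids it.

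The examples depend on $\lambda$ and concern arbitrary conforming approximations. They do not exclude better bounds that use Galerkin orthogonality, as in [8], or information on the inactive set. We have not determined the sharp orders for variable diffusion coefficients or for general planar domains.
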